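\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\dlpa}{\ensuremath{\mathrm{DL\text{-}PA}}}
\newcommand{\pdl}{\ensuremath{\mathrm{PDL}}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\ecl}{\cl^{+}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\exto}[1]{\lVert #1 \rVert}
\newcommand{\set}[1]{\{ #1 \}}
\newcommand{\pos}[1]{\langle #1 \rangle}
\newcommand{\Rep}{\mathcal{R}}
\newcommand{\size}{\operatorname{size}_{\Rep}}
\renewcommand{\phi}{\varphi}
\newcommand{\proofof}[1]{\par\bigskip\noindent\textbf{#1.}\par\nobreak}

\begin{document}

\title{Memory Bounds for Analytic Tableaux in \\ Dynamic Logic of Propositional Assignments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
Model checking in the Dynamic Logic of Propositional Assignments ($\dlpa$) is in PSPACE, yet the tableau procedure of de Lima and Herzig uses exponential memory on formulas with the Kleene star.
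We ask how much of that memory a tableau can save.
Our tableaux take their formulas from the closure of the input and keep each node until it has been linked to its children.
They may use cuts, caching, subsumption, depth bounds and recomputation, with no limit on time.
If each label stands for one valuation, a formula of length $4n+3$ needs $\Theta(2^n)$ nodes in memory at once.
If labels are sets of valuations, written as partial valuations, ordered BDDs or DNNF circuits over the propositional variables, then some inputs of length $\ell$ need memory $2^{\Omega(\ell)}$.
With arbitrary Boolean circuits as labels, polynomial memory always suffices if and only if $\mathrm{PSPACE} \subseteq \mathrm{P/poly}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The Dynamic Logic of Propositional Assignments ($\dlpa$) \cite{HLMT11,BHT13} is the variant of Propositional Dynamic Logic ($\pdl$) whose atomic programs make propositional variables true or false.
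A state is a valuation, so a short program can describe a very large transition system.
For example, $({+}p_1 \cup {-}p_1); \dots; ({+}p_n \cup {-}p_n)$ connects any two valuations of $p_1, \dots, p_n$.

De Lima and Herzig \cite{dLH14} gave two tableau procedures for model checking in $\dlpa$.
The first handles star-free formulas in polynomial space.
The second handles all formulas, and it stores the whole tableau in order to recognise repeated labels.
Its exponential cost agreed with the EXPTIME-completeness claimed in \cite{BHT13}.
Later in the same year, Balbiani, Herzig, Schwarzentruber and Troquard \cite{BHST14} found an error in the hardness proof and showed that full $\dlpa$ is in PSPACE.
Their algorithm is a divide-and-conquer search in the style of Savitch's theorem, and it builds no tableau.

This raises the question whether the tableau for full $\dlpa$ can also be run in polynomial space.
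Many devices might help.
One could evict nodes from the cache and recompute them, replace loop checks by a depth counter, add the cut rule suggested in \cite{dLH14}, or let one label stand for many valuations.
Since the problem is in PSPACE, its complexity gives no reason why these should fail.

We define a tableaux method that allows all these devices together.
It has two essential restrictions: formulas come from the closure of the input, and a node stays in memory until it has been linked to each of its children.
For this method we prove the following, with no limit on running time.
\begin{enumerate}
\item
If labels stand for single valuations, as in \cite{dLH14}, then a formula of length $4n+3$ with one star needs at least $2^n/72$ nodes in memory at once.
This is tight up to the constant (Theorem~\ref{theo:explicit}).
\item
Suppose that labels are sets of valuations, written in DNF, in decomposable negation normal form (DNNF), as propositional formulas or as circuits.
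For every satisfiable formula $\theta$ with $n$ variables there is a false input of length $O(\len(\theta))$ such that any refutation of it with memory $m$ yields an equivalent of $\theta$ of size $O(n^3 m)$ in the language of labels (Theorem~\ref{theo:symbolic}).
\item
Consequently, DNNF labels need memory exponential in the length of the input, and so do ordered BDDs and partial valuations (Corollary~\ref{cor:dnnf}).
Circuit labels allow polynomial memory if and only if $\mathrm{PSPACE} \subseteq \mathrm{P/poly}$ (Corollary~\ref{cor:iff}).
\end{enumerate}
The second item is the main result.
One motivation for tableaux in \cite{dLH14} was to avoid the large formulas produced by reducing $\dlpa$ to propositional logic.
For the star-free fragment, that succeeds.
With one star, a tableau can be forced to use nearly as much memory as the output of the best such reduction into its language of labels.

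Section~\ref{sec:dlpa} recalls the logic.
Section~\ref{sec:method} presents the method, together with its soundness and an upper bound on memory.
Section~\ref{sec:single} analyses tableaux with one eventuality.
The analysis is applied to explicit labels in Section~\ref{sec:explicit} and to symbolic labels in Section~\ref{sec:symbolic}.
Section~\ref{sec:conclu} discusses earlier work and the limits of the results.\footnote{All proofs are given in the appendix.}

\section{Dynamic Logic of Propositional Assignments}
\label{sec:dlpa}

\subsection{Syntax}

We use the notation of \cite{dLH14}.
An \emph{assignment} $\alpha$ gives truth values to a finite non-empty set of propositional variables.
The assignments ${+}p$ and ${-}p$ make $p$ true and false, respectively.
Formulas and programs are generated by
\[
\phi ::= p \mid \lnot\phi \mid \phi \land \phi \mid [\pi]\phi
\qquad\qquad
\pi ::= \alpha \mid \pi;\pi \mid \pi \cup \pi \mid \pi^\ast \mid \phi?
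\]
A formula $[\pi]\phi$ is called a \emph{box}.
The length $\len$ counts variables and connectives, and an assignment contributes the size of its domain.

The \emph{closure} $\cl(\phi_0)$ is the least set that contains $\phi_0$ and its variables, is closed under subformulas (including the formulas of tests), and contains
$[\pi_1][\pi_2]\xi$ with $[\pi_1;\pi_2]\xi$,
both $[\pi_i]\xi$ with $[\pi_1 \cup \pi_2]\xi$, and
$[\pi][\pi^\ast]\xi$ with $[\pi^\ast]\xi$.
As in $\pdl$ \cite{FL79}, it has at most one box for each occurrence of a subprogram, hence fewer than $\len(\phi_0)$ boxes.
Its members have length $O(\len(\phi_0)^2)$.
Adding their negations gives $\ecl(\phi_0)$.

\subsection{Semantics}

A \emph{valuation} $V$ is a set of variables, and $V^\alpha$ is the result of applying $\alpha$ to $V$.
The program $\alpha$ relates $V$ to $V^\alpha$, and $\phi?$ relates $V$ to itself when $V \models \phi$.
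The operators $;$, $\cup$ and $^\ast$ denote composition, union and reflexive transitive closure.
We have $V \models [\pi]\phi$ when $\phi$ holds at every valuation to which $\pi$ relates $V$.
The set of valuations satisfying $\phi$ is $\exto{\phi}$.

An \emph{input} is a pair $(V_0, \phi_0)$, and it is \emph{false} if $V_0 \not\models \phi_0$.
Once an input is fixed, valuations are restricted to the set $P$ of variables of $\phi_0$.
We write $\cl$ for $\cl(\phi_0)$, and put
\[
\ell = \len(\phi_0), \qquad\qquad D = \ell \cdot 2^{|P|}.
\]

A \emph{position} is a pair $\pos{V, \lnot\xi}$ with $\xi \in \cl$.
It is \emph{final} if $\xi$ is not a box.
Table~\ref{tab:moves} lists the \emph{moves} between positions.
They correspond to the tableau rules for negated boxes.

\begin{table}
\[
\begin{array}{l@{\quad\to\quad}l}
\pos{V, \lnot[\alpha]\xi} & \pos{V^\alpha, \lnot\xi}\\
\pos{V, \lnot[\chi?]\xi} & \pos{V, \lnot\xi}, \text{ provided that $\chi$ is true at $V$}\\
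\pos{V, \lnot[\pi_1;\pi_2]\xi} & \pos{V, \lnot[\pi_1][\pi_2]\xi}\\
\pos{V, \lnot[\pi_1 \cup \pi_2]\xi} & \pos{V, \lnot[\pi_1]\xi} \text{ or } \pos{V, \lnot[\pi_2]\xi}\\
\pos{V, \lnot[\pi^\ast]\xi} & \pos{V, \lnot\xi} \text{ or } \pos{V, \lnot[\pi][\pi^\ast]\xi}
\end{array}
\]
\caption{Moves}
\label{tab:moves}
\end{table}

\begin{definition}[Quasi-Model]
A quasi-model $Q$ gives a truth value to each formula of $\ecl$ at each valuation.
Variables, negations and conjunctions obey the usual clauses.
A position $\pos{V,\psi}$ is true in $Q$ if $\psi$ is true at $V$ in $Q$.
A non-final position must be true in $Q$ exactly when some move, with tests evaluated in $Q$, leads from it to a position that is true in $Q$.
\end{definition}

The semantics above is a quasi-model, which we call \emph{standard}.
In other quasi-models, an \emph{eventuality} $\lnot[\pi^\ast]\xi$ may be true because it can be postponed forever.

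\begin{lemma}[Short Routes]
\label{lem:routes}
\begin{enumerate}
\item
In the standard quasi-model, a true position $\pos{V,\lnot[\pi]\xi}$ leads to a true position $\pos{V',\lnot\xi}$ by moves whose tests all occur in $\pi$.
Every true position leads to a true final position.
\item
In any quasi-model, if a position leads to a given final position, then it does so in fewer than $D$ moves.
\end{enumerate}
\end{lemma}

\subsection{Existing Results on Representations}

A \emph{label language} $\Rep$ is one of the following: DNF, DNNF, propositional formulas, Boolean circuits.
A DNNF is a circuit in negation normal form in which the inputs of each conjunction have disjoint sets of variables.
Partial valuations and ordered BDDs, in any variable order, convert into DNNF with linear growth \cite{DM02}.

For a set $S$ of valuations, $\size(S) \geq 1$ is the least number of gates and wires in a representation of $S$ in $\Rep$.
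We abbreviate $\size(\exto{\theta})$ to $\size(\theta)$.
Over $n$ variables, all four languages have these properties:
\begin{itemize}
\item fixing variables, or renaming them injectively, does not increase size;
\item a union has size at most a constant times the sum of the sizes;
\item intersecting with a conjunction of literals multiplies size by $O(n)$ (for DNNF, first fix the variables of these literals);
\item every set has size $O(n2^n)$.
\end{itemize}
We use two known results, both only in the corollaries.

\begin{proposition}[\cite{BHST14}]
\label{pro:pspace}
Model checking for $\dlpa$ is in PSPACE.
\end{proposition}

\begin{proposition}[\cite{BCMS14}]
\label{pro:dnnf}
For infinitely many $n$ there is a monotone 2-CNF formula with $n$ variables and $O(n)$ clauses whose DNNF size is $2^{\Omega(n)}$.
\end{proposition}

\section{A General Tableaux Method for \dlpa}
\label{sec:method}

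A lower bound should not depend on one list of rules.
We therefore admit inferences on the basis of their correctness in all quasi-models.
Eventualities are tracked by a focus, as in \cite{LS01,BGH25}.
This replaces the fulfilment condition of \cite{dLH14}.

\begin{definition}[Node]
A node has a \emph{label} $S$, which is a set of valuations, and a set $\Gamma \subseteq \ecl$ of formulas.
A \emph{focused} node also has a \emph{focus} $\lnot\xi$, with $\xi \in \cl$, and a \emph{budget} $d \in \mathbb{N} \cup \set{\infty}$.
A valuation $V$ satisfies the node in $Q$ if $V \in S$ and the formulas of $\Gamma$ and the focus, if any, are true at $V$ in $Q$.
\end{definition}

We write an unfocused node as $(S,\Gamma)$.
A finite budget is a depth counter.
A procedure that relies only on loop checks uses the budget $\infty$, with $\infty - 1 = \infty$.

\begin{definition}[Closed Tableau]
\label{def:tableau}
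A closed tableau for $(V_0,\phi_0)$ is a finite directed graph of nodes that contains the unfocused \emph{root} $(\set{V_0},\set{\phi_0})$.
Distinct nodes may carry the same data.
Each node $N$ is assigned one of the following rules and meets its conditions.
\begin{description}
\item[(Restart)]
Every focused child has budget at least $D$.
In every quasi-model in which $N$ is satisfiable, some child is satisfiable.
\item[(Split)]
$N$ is focused.
Every child has the same focus as $N$ and at least the same budget.
For all $Q$ and $V$, if $V$ satisfies $N$ in $Q$, then $V$ satisfies some child in $Q$.
\item[(Step)]
$N$ has budget $d$ and its focus $\psi$ is a negated box.
Whenever $V$ satisfies $N$ in $Q$ and a move leads from $\pos{V,\psi}$ to a position $\pos{V',\psi'}$ true in $Q$, some child has focus $\psi'$, has budget at least $d-1$, and is satisfied by $V'$ in $Q$.
\item[(Timeout)]
$N$ has budget $0$ and no children.
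\end{description}
Moreover, every cycle contains a Step node and no Restart node.
\end{definition}

Step expands the focus.
When the focus starts with an assignment, Step also creates the successor and propagates literals and boxes to it.
Split includes the local rules applied to other formulas, cuts on formulas of the closure, weakening, and any enlargement or division of the label.
A Split whose child is an existing node is an equality or subsumption test.
With several existing children, it tests subsumption by their union.
Restart chooses or abandons a focus, and performs the inferences that need none.
With no children, it closes a node that is inconsistent in every quasi-model, and in particular a blatantly inconsistent one.

\begin{example}
\label{eg:small}
Take $V_0 = \set{p,q}$ and $\phi_0 = \lnot X$, where $X = [({+}p \cup {-}p)^\ast]q$.
This is Example~3 of \cite{dLH14}.
Let $N_1, \dots, N_4$ have label $\exto{q}$, empty $\Gamma$, budget $\infty$, and foci
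$\lnot X$, $\lnot[{+}p \cup {-}p]X$, $\lnot[{+}p]X$ and $\lnot[{-}p]X$.
The root restarts at $N_1$.
The other nodes use Step, with edges from $N_1$ to $N_2$, from $N_2$ to $N_3$ and $N_4$, and from these two back to $N_1$.
No child with focus $\lnot q$ is needed, because $q$ holds throughout the label.
\end{example}

\begin{definition}[Schedule]
\label{def:schedule}
A schedule gives each node a non-empty finite interval of integers, its \emph{lifetime}, such that the lifetimes of a parent and a child always intersect.
A node is \emph{alive} at the moments of its lifetime.
The \emph{width} of the schedule is the largest number of nodes alive at one moment.
Its \emph{$\Rep$-memory} is the largest value, over all moments, of the sum of $\size(S)$ over the labels $S$ of the nodes alive.
\end{definition}

A schedule may go from the root to the leaves, in the opposite direction, or in any mixed order.
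A node that is evicted and later recomputed counts as two nodes of the graph.
We do not charge for formulas, for budgets, or for finding and checking inferences.

\begin{theorem}[Soundness]
\label{theo:soundness}
An input that has a closed tableau is false.
\end{theorem}

For the converse, we give each formula the label that consists of the valuations where it is false.
This also bounds the memory.

\begin{theorem}[Completeness]
\label{theo:completeness}
Every false input has a closed tableau without finite budgets, with a schedule of $\Rep$-memory $O(\ell^2 s)$, where $s = \max_{\psi \in \ecl} \size(\psi)$.
\end{theorem}

\section{Tableaux for a Single Eventuality}
\label{sec:single}

Throughout this section, $\phi_0 = \lnot X$ with $X = [\pi^\ast]\theta$.
We assume that $\theta$ is not a box, that $\pi$ has no star outside tests, and that $\pi$ can be executed from every valuation.

Apart from $X$ and $\lnot X$, the members of $\cl$ that contain $X$ have the form $[\rho_1]\cdots[\rho_k]X$, where the list $\rho_1, \dots, \rho_k$ is the part of $\pi$ still to be executed.
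We call such a list a \emph{remainder}.
An \emph{iteration} is a sequence of moves from a position with formula $\lnot X$ to the next such position.
Let $r$ bound the number of moves in an iteration and in an execution of a remainder, and assume that $2r < D$.

Let $Q_0$ give each formula the standard value of the formula obtained from it by replacing $X$ with $\bot$.
This is a quasi-model.
The only condition to check is the one for $\lnot X$, and it holds because $\lnot[\pi]\bot$ is true everywhere.
Tests do not contain $X$, so the moves of $Q_0$ are the standard ones.

Fix a closed tableau and a schedule.
The root is satisfiable in $Q_0$, so the tableau must at some point rely on a cycle or a timeout.
The next lemma isolates a part where it does so.
In that part it has to follow every move towards a position true in $Q_0$, whatever cuts it uses.

\begin{lemma}[Following]
\label{lem:follow}
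There is a set $K$ of focused nodes with the properties below.
Here a node \emph{covers} $\pos{V,\psi}$ if it belongs to $K$, has focus $\psi$, and is satisfied by $V$ in $Q_0$.
\begin{enumerate}
\item
Let $N$ cover $s$ and have budget $d \geq 1$.
Then $s$ is not final.
For every move from $s$ to a position $s'$ true in $Q_0$, there is a path from $N$ to a node that covers $s'$ with budget at least $d-1$.
All earlier nodes of this path cover $s$ with budget at least $d$.
\item
Some position $\pos{V_1,\lnot X}$ with $V_1 \models \theta$ is covered with budget at least $D-r$.
\end{enumerate}
\end{lemma}

\begin{definition}[Lap System]
A lap system consists of a non-empty set $H$ of positions with formula $\lnot X$, called \emph{hubs}, and, for each pair $(h,h') \in H^2$, one sequence of at most $r$ moves from $h$ to $h'$, called a \emph{lap}.
A node \emph{touches} a lap if it has budget greater than $r$ and covers one of the positions of the lap.
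\end{definition}

Hubs are true in $Q_0$, and hence so are all positions of all laps.
The next lemma says that a schedule must at some moment hold nodes on a constant fraction of the laps.
Its only alternative is to rely on the depth counter, and then it accumulates a very deep stack.

\begin{lemma}[Sweeping]
\label{lem:sweep}
Take a lap system in which every hub is covered with budget at least $D-2r$.
Then one of the following holds:
\begin{enumerate}
\item at some moment, the nodes alive touch more than $1/36$ of the laps;
\item the width of the schedule is at least $D/(3r) - 3$.
\end{enumerate}
\end{lemma}

\section{An Optimal Bound for Explicit Labels}
\label{sec:explicit}

A label in \cite{dLH14} is a sequence of assignments, and it stands for the valuation obtained by applying that sequence to $V_0$.
Accordingly, we call a tableau \emph{explicit} if each of its labels contains at most one valuation.
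Consider the following generalisation of Example~\ref{eg:small}:
\[
\phi_n = \lnot[M^\ast]q,
\qquad\text{where}\quad
M = ({+}p_1 \cup {-}p_1); \dots; ({+}p_n \cup {-}p_n).
\]
It has length $4n+3$ and is false at $\set{q}$.
One iteration of $M$ leads from any valuation of $p_1, \dots, p_n$ to any other, and each position lies on only a tiny fraction of these iterations.

\begin{theorem}[Explicit Labels]
\label{theo:explicit}
Every schedule of every explicit closed tableau for $(\set{q},\phi_n)$ has width at least $2^n/72$.
Some explicit closed tableau for this input has a schedule of width at most $5 \cdot 2^n + 1$.
\end{theorem}

Only $O(n2^n)$ positions exist for this input.
So the best eviction policy saves at most a factor $O(n)$ over storing one node for each of them.

\section{A Lower Bound for Symbolic Labels}
\label{sec:symbolic}

The formula $\phi_n$ becomes easy when the label $\exto{q}$ is available, as in Example~\ref{eg:small}.
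We now construct inputs that force a prescribed set of valuations into the labels.

Let $\theta$ be a satisfiable formula with variables $x_1, \dots, x_n$.
If $\theta$ is a box, replace it by $\lnot\lnot\theta$.
Take new variables $y_1, \dots, y_n$ and $z_1, \dots, z_n$.
We regard $x$, $y$ and $z$ as registers and write a valuation as a triple of $n$-bit vectors.
Let $M_x$ be the program $M$ on the variables $x_i$.
For registers $u$ and $v$, the \emph{copy} $u := v$ is the sequential composition, for $i = 1, \dots, n$, of the programs
$(v_i?; {+}u_i) \cup (\lnot v_i?; {-}u_i)$.
Define
\begin{align*}
\pi_\theta &= (M_x; \theta?) \cup (y := x) \cup (z := x) \cup (x := y) \cup (x := z),\\
\phi_\theta &= \lnot[\pi_\theta^\ast]\theta.
\end{align*}
Fix a model $e$ of $\theta$ and let $V_\theta = (e,e,e)$.
If all three registers hold models of $\theta$, they still do after an execution of $\pi_\theta$.
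So $(V_\theta,\phi_\theta)$ is false.
The length of $\phi_\theta$ is $O(\len(\theta))$, and $\phi_\theta$ has only one star if $\theta$ is star-free.

The construction has two purposes.
First, $\theta$ is only ever tested on $x$, so a cut on $\theta$ says nothing about $y$ or $z$.
Second, while one register is being rewritten, $y$ or $z$ holds an unrelated model of $\theta$.
The labels must then confine that register to models of $\theta$, since it may later be copied into $x$.
By Lemma~\ref{lem:sweep}, a schedule of small width must at some moment admit a sizeable fraction of those models.
This holds for every set of models we choose, so a few moments together reveal all of $\exto{\theta}$.

\begin{theorem}[Symbolic Labels]
\label{theo:symbolic}
Let $\Rep$ be a label language and let $\theta$ be a satisfiable formula with $n$ variables.
If a closed tableau for $(V_\theta,\phi_\theta)$ has a schedule of $\Rep$-memory $m$, then $\size(\theta) = O(n^3 m)$.
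The implied constant is absolute.
\end{theorem}

\begin{corollary}[Exponential Memory]
\label{cor:dnnf}
There is an infinite family of false inputs, with one star and only propositional tests, on which every schedule of every closed tableau has DNNF-memory $2^{\Omega(\ell)}$.
The same bound holds if labels are written as partial valuations, in DNF, or as ordered BDDs, each with its own variable order.
DNNF-memory $2^{O(\ell)}$ suffices for every false input.
\end{corollary}

\begin{corollary}[Characterisation]
\label{cor:iff}
For each label language $\Rep$, the following are equivalent:
\begin{enumerate}
\item every false input has a closed tableau with a schedule of $\Rep$-memory polynomial in $\ell$;
\item $\size(\theta)$ is polynomial in $\len(\theta)$ for all $\dlpa$ formulas $\theta$.
\end{enumerate}
For circuits, both are equivalent to $\mathrm{PSPACE} \subseteq \mathrm{P/poly}$.
For propositional formulas, both are equivalent to $\mathrm{PSPACE} \subseteq \mathrm{NC}^1\mathrm{/poly}$.
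\end{corollary}

\section{Discussion and Conclusion}
\label{sec:conclu}

Within Definitions~\ref{def:tableau} and~\ref{def:schedule}, the polynomial-space procedure of \cite{dLH14} cannot be extended to formulas with one star, with either explicit or DNNF labels.
Circuit labels cannot achieve this either, unless $\mathrm{PSPACE} \subseteq \mathrm{P/poly}$.
The gap between the two procedures of \cite{dLH14} therefore remains, although both problems are now known to be in PSPACE.

\paragraph{Comparisons.}
Storing the whole tableau is a technique that \cite{dLH14} takes from De Giacomo and Massacci \cite{DGM00}.
Evicting and recomputing states is known in verification as state-space caching \cite{GHP95}.
We know of no earlier lower bound on the memory of tableaux for $\dlpa$.

A schedule is a path decomposition of the tableau.
M\"uller and Szeider \cite{MS17} relate such width measures to space in resolution.
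Space lower bounds by pebbling go back to work such as that of Cook and Sethi \cite{CS76}.
The proof of Lemma~\ref{lem:sweep} borrows from Lengauer and Tarjan \cite{LT82} the idea of following paths that avoid the memory at both ends of a time interval.
The count in Theorem~\ref{theo:explicit} is the usual congestion argument for butterfly networks \cite{Lei92}.
What we add is the treatment of cuts, cycles and counters, and the extraction of an exact representation of $\theta$ from symbolic labels.

The closest results on symbolic methods are those of Sawitzki \cite{Saw06}, who proves exponential space bounds for OBDD-based reachability algorithms, and of Ferrara, Liberatore and Schaerf \cite{FLS10}, who give conditional size bounds for the data structures of symbolic model checking.
To our knowledge, such bounds concern sets that the algorithm is required to build, such as the set of reachable states.
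In Theorem~\ref{theo:symbolic} no set has to be output, and the tableau may partition, over-approximate and forget sets as it likes.

\paragraph{Methods That Are Not Covered.}
The algorithm of \cite{BHST14} examines valuations and drops them without expanding them, which a schedule does not allow.
A traversal that drops an unfinished parent and later reconstructs it from a child is also outside the model.
So are cuts on formulas outside the closure.
That restriction matters, since the conjunction of $\theta$ with its copies on $y$ and $z$ is a short invariant for $\pi_\theta$.

\paragraph{Other Symbolic Representations.}
Our labels range over propositional variables, and the formulas of a node are listed separately.
One could instead use decision diagrams with one variable for each member of the closure.
Several members of $\cl(\phi_\theta)$ are equivalent in $Q_0$ to the same literal, so such a diagram can in effect read a variable several times.
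Corollary~\ref{cor:dnnf} does not cover this case, and we leave it open.

\newpage
\appendix
\section{Proofs}

\proofof{Lemma~\ref{lem:routes} (Short Routes)}
\begin{proof}
Suppose that $\pi$ relates $V$ to $V'$ and that $[\pi]\xi \in \cl$.
An induction on $\pi$ gives a sequence of moves from $\pos{V,\lnot[\pi]\xi}$ to $\pos{V',\lnot\xi}$ whose tests all occur in $\pi$.
If the first position is true, we can choose $V'$ with $V' \models \lnot\xi$.
If $\xi$ is again a box, we repeat the argument with this shorter formula.
This proves part~1.

For part~2, a shortest sequence of moves visits no position twice.
Every move starts at a non-final position, and there are fewer than $\ell \cdot 2^{|P|}$ of these.
\qed
\end{proof}

\proofof{Theorem~\ref{theo:soundness} (Soundness)}
\begin{proof}
Suppose that $V_0 \models \phi_0$, and work in the standard quasi-model.
The \emph{distance} of a true position is the least number of moves from it to a true final position.
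By Lemma~\ref{lem:routes}, it is less than $D$.

Starting at the root, we walk through pairs $(N,V)$ such that $V$ satisfies $N$.
We maintain that, if $N$ has focus $\psi$, the distance of $\pos{V,\psi}$ is less than the budget of $N$.
At a Restart node, take any satisfiable child and a valuation satisfying it.
At a Split node, take a child satisfied by $V$.
At a Step node, take a move that lowers the distance by one, and the child that the rule provides.
A Timeout node is never reached, so the walk is infinite.

From some point on, every node of the walk lies on a cycle, and so is not a Restart node.
No cycle consists of Split nodes alone, so infinitely many Step nodes follow.
The distance then decreases infinitely often and never increases, which is impossible.
\qed
\end{proof}

\proofof{Theorem~\ref{theo:completeness} (Completeness)}
\begin{proof}
For $\psi \in \ecl$, let $F_\psi$ be the set of valuations at which $\psi$ is false in the standard semantics.
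Then $\size(F_\psi) \leq s$.
For each $\psi$ that is a subformula of $\phi_0$ or the negation of one, create a Restart node $U_\psi = (F_\psi,\set{\psi})$.
The root has the child $U_{\phi_0}$, which is correct because $V_0 \in F_{\phi_0}$.
We complete the graph according to the form of $\psi$.
\begin{itemize}
\item
If $\psi$ is a literal, $U_\psi$ is unsatisfiable in every quasi-model and has no children.
\item
If $\psi = \lnot\lnot\xi$, the child is $U_\xi$.
If $\psi = \xi_1 \land \xi_2$, the children are $U_{\xi_1}$ and $U_{\xi_2}$.
If $\psi = \lnot(\xi_1 \land \xi_2)$, they are $U_{\lnot\xi_1}$ and $U_{\lnot\xi_2}$.
\item
Let $\psi = [\pi]\xi$.
Below $U_\psi$ put a binary tree of Restart nodes that divides $F_\psi$ according to one variable after another.
A leaf with an empty label has no children.
For a leaf $(\set{V},\set{\psi})$, Lemma~\ref{lem:routes} gives standard moves from $\pos{V,\lnot\psi}$ to a true position $\pos{V',\lnot\xi}$.
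Continue the leaf by a chain with one Restart node $(\set{W},\set{\eta})$ for each position $\pos{W,\lnot\eta}$ of this sequence.
The last node has the child $U_\xi$.
An earlier node whose formula starts with a test $\chi?$ has the additional child $U_{\lnot\chi}$.

To check these inferences, let the box $\eta$ be true at $W$ in $Q$.
Then the next node of the chain is satisfied in $Q$, unless the move is a test of some $\chi$ that is false at $W$ in $Q$.
In that case $W$ satisfies $U_{\lnot\chi}$ in $Q$, since $\chi$ is true at $W$ in the standard semantics.
\item
Let $\psi = \lnot[\pi]\xi$.
Consider the formulas $\eta$ obtained from $\psi$ by the rewritings of Table~\ref{tab:moves}, stopping at $\lnot\xi$.
For each, create a new node $E_\eta$ with label $F_\eta$, empty $\Gamma$, focus $\eta$ and budget $\infty$.
The child of $U_\psi$ is $E_\psi$, and $E_{\lnot\xi}$ restarts at $U_{\lnot\xi}$.

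If $\eta \neq \lnot\xi$ does not start with a test, $E_\eta$ is a Step node whose children are the nodes $E_{\eta'}$ for the successors $\eta'$ of $\eta$.
This is correct because every move from a position that is false in the standard semantics leads to another such position.

If $\eta \neq \lnot\xi$ has the form $\lnot[\chi?]\zeta$, then $F_\eta = F_\chi \cup F_{\lnot\zeta}$.
Let $E_\eta$ split into two copies with these two labels.
The first restarts at $U_\chi$, since $\eta$ implies $\chi$ in every quasi-model.
The second is a Step node with child $E_{\lnot\zeta}$.
\end{itemize}
A non-empty path from $U_\psi$ to $U_{\psi'}$ exists only if $\psi'$ is shorter than $\psi$.
So every cycle lies among the focused nodes of one instance of the last case.
It contains a Step node and no Restart node.

Keep the root, the nodes $U_\psi$ and all focused nodes alive throughout.
These are $O(\ell^2)$ nodes, of total size $O(\ell^2 s)$.
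Traverse the binary trees depth-first, and each chain one link at a time.
This adds $O(\ell)$ nodes at any moment, each of size $O(\ell s)$.
\qed
\end{proof}

\proofof{Lemma~\ref{lem:follow} (Following)}
\begin{proof}
The root is a Restart node that is satisfiable in $Q_0$.
No Restart node lies on a cycle.
So among the Restart nodes satisfiable in $Q_0$ there is one, $R$, from which none of them can be reached by a non-empty path.
Let $K$ consist of the nodes that are satisfiable in $Q_0$ and reachable from $R$ by a non-empty path.
Then $K$ has no Restart node, so all its nodes are focused.
It contains every child of its members that is satisfiable in $Q_0$.

For part~1, let $N$ cover $s$ with budget $d \geq 1$.
Then $N$ is a Split or a Step node.
If it is a Split node, it has a child that covers $s$ with budget at least $d$.
No cycle consists of Split nodes alone, so repeating this leads to a Step node.
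Its focus is a negated box, so $s$ is not final.
The Step rule provides the required child.

It follows that a position covered with budget $d$ cannot lead, in fewer than $d$ moves, to a final position true in $Q_0$.
Indeed, all positions on the way would be true in $Q_0$, and the final one would be covered with budget at least $1$.

For part~2, the node $R$ has a child in $K$.
This child has budget at least $D$ and covers some position $s_0$.
By the previous paragraph and Lemma~\ref{lem:routes}(2), $s_0$ leads to no final position true in $Q_0$.
Formulas without $X$ have their standard values in $Q_0$.
So, by Lemma~\ref{lem:routes}(1), the formula of $s_0$ contains $X$.
It is not $\lnot\lnot X$, which is false in $Q_0$.
Hence it is $\lnot[\rho_1]\cdots[\rho_k]X$ with $k \geq 0$.

Since $s_0$ is true in $Q_0$, the programs $\rho_1, \dots, \rho_k$ can be executed in turn.
So $s_0$ leads in at most $r$ moves to some $\pos{V_1,\lnot X}$, which by part~1 is covered with budget at least $D-r$.
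Finally $V_1 \models \theta$, since otherwise $s_0$ would lead to the true final position $\pos{V_1,\lnot\theta}$.
\qed
\end{proof}

\proofof{Lemma~\ref{lem:sweep} (Sweeping)}
\begin{proof}
Assume that at every moment the nodes alive touch at most $1/36$ of the laps.
Let $I$ be an interval of moments and let $j > r$ be an integer.
A position is \emph{$j$-covered in $I$} if it is covered by a node that has budget at least $j$ and is alive at some moment of $I$.
Let $L_j(I)$ be the set of laps with a position that is $j$-covered in $I$.
Call $I$ \emph{$j$-heavy} if $L_j(I)$ contains at least $1/6$ of the laps.

Call a lap \emph{blocked} for $I$ if it is touched by a node alive at the first or the last moment of $I$.
At most $1/18$ of the laps are blocked.

\medskip\noindent\emph{Claim 1.}
Let $N$ be alive at some moment of $I$, have budget at least $j > 2r$, and cover a position of a lap that is not blocked.
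Then there is a path from $N$ to a node covering the last hub of this lap.
All nodes of the path cover positions of the lap, have budget at least $j-r$, and have their lifetimes inside $I$.

\smallskip
Apply Lemma~\ref{lem:follow}(1) along the rest of the lap.
The budgets on the resulting path are at least $j - r > r$, so all its nodes touch the lap.
Hence none is alive at either end of $I$.
A lifetime that meets $I$ and avoids both ends lies inside $I$.
This applies to $N$, and then to each further node, because consecutive lifetimes intersect.

\medskip\noindent\emph{Claim 2.}
If $I$ is $j$-heavy and $j > 3r$, then at least half of the hubs are $(j-2r)$-covered in $I$.

\smallskip
At least $1/6 - 1/18 = 1/9$ of the laps belong to $L_j(I)$ and are not blocked.
Their last hubs form a set $H'$ with $|H'| \geq |H|/9$.
By Claim~1, these hubs are $(j-r)$-covered in $I$.
If every hub of $H'$ had more than half of its outgoing laps blocked, more than $1/18$ of all laps would be blocked.
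So some hub of $H'$ has at least half of its outgoing laps unblocked.
Apply Claim~1 to these laps.

\medskip\noindent\emph{Claim 3.}
If $I$ is $j$-heavy and $j > 4r$, then $I$ contains a $(j-3r)$-heavy interval $J$ such that, at every moment of $J$, some node with budget in $[j-3r,\,j)$ is alive.

\smallskip
Replace $I$ by a minimal $j$-heavy subinterval.
One moment contributes at most $1/36$ of the laps to $L_j(I)$.
By minimality, $L_j(I)$ therefore contains less than $1/6 + 1/36 = 7/36$ of the laps.
Call a lap \emph{spoiled} if it is blocked or belongs to $L_j(I)$.
Less than $7/36 + 1/18 = 1/4$ of the laps are spoiled.
By Claim~2 and averaging, some hub $h$ is $(j-2r)$-covered in $I$, say by $N$, and has at least half of its outgoing laps unspoiled.

Apply Claim~1 to $N$ and to each of these laps, and let $C$ be the set of nodes on the resulting paths.
Their lifetimes lie inside $I$ and their budgets are at least $j-3r$.
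Their budgets are less than $j$, because the laps are not in $L_j(I)$.
All the paths start at $N$, so $C$ is connected, and the union of its lifetimes is an interval $J \subseteq I$.
At least half of the hubs are $(j-3r)$-covered in $J$.
All laps leaving these hubs belong to $L_{j-3r}(J)$, so $J$ is $(j-3r)$-heavy.

\medskip
An interval containing all lifetimes is $(D-2r)$-heavy, by the hypothesis on hubs.
Let $k = \lfloor D/(3r) \rfloor - 2$, which we may assume to be positive.
Since $D - 2r - 3r(k-1) > 4r$, we can apply Claim~3 $k$ times in succession.
This gives $k$ nested intervals.
At any moment of the innermost one, there are $k$ nodes alive with budgets in pairwise disjoint ranges.
So the width is at least $k \geq D/(3r) - 3$.
\qed
\end{proof}

\proofof{Theorem~\ref{theo:explicit} (Explicit Labels)}
\begin{proof}
An iteration consists of one move for the star, $n-1$ moves for sequences, $n$ choices and $n$ assignments.
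So Section~\ref{sec:single} applies with $r = 3n$ and $D = (4n+3)2^{n+1}$.

Take as hubs the $2^n$ positions $\pos{V,\lnot X}$ with $q \in V$.
The lap from $V$ to $V'$ is the iteration that gives each $p_i$ its value in $V'$.
By Lemma~\ref{lem:follow}(2), some hub is covered with budget at least $D-r$.
By Lemma~\ref{lem:follow}(1), every hub is then covered with budget at least $D-2r$.
So Lemma~\ref{lem:sweep} applies.

A hub lies on at most a fraction $2 \cdot 2^{-n}$ of the laps.
For any other position on a lap, its formula determines the number $i$ of assignments already made.
Its valuation then determines the values of $p_1, \dots, p_i$ in the last hub and of $p_{i+1}, \dots, p_n$ in the first.
So it lies on at most a fraction $2^{-n}$ of the laps.

An explicit node covers at most one position.
In the first case of Lemma~\ref{lem:sweep}, more than $2^n/72$ nodes are therefore alive at some moment.
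In the second case the width is at least $\frac{8}{9}2^n - 3$, which exceeds $2^n/72$ for $n \geq 2$.
For $n = 1$ the bound is trivial.

For the upper bound, create one Step node for each position $\pos{V,\psi}$ on a lap, with label $\set{V}$, empty $\Gamma$, focus $\psi$ and budget $\infty$.
The edges are the moves between these positions.
The only other moves lead to positions $\pos{V,\lnot q}$ with $q \in V$, which are false in every quasi-model.
The root restarts at the node for $\pos{\set{q},\lnot X}$.

Group the positions other than hubs into layers, by the number of moves made since the last hub.
A layer involves at most two formulas, so it has at most $2^{n+1}$ nodes.
Keep the root and the hubs alive throughout, and pass once through the layers, keeping two consecutive layers at a time.
\qed
\end{proof}

\proofof{Theorem~\ref{theo:symbolic} (Symbolic Labels)}
\begin{proof}
A copy can be executed from every valuation, and hence so can $\pi_\theta$.
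Counting each test as a leaf, the syntax tree of a copy has $8n-1$ nodes and that of $M_x;\theta?$ has $4n+1$.
So an iteration, or an execution of a remainder, takes at most $8n+4 \leq 12n$ moves.
Put $r = 60n$.
Since $\ell \geq 28n$ and $D = \ell \cdot 2^{3n}$, we have $2r < D$ and $D/(3r) \geq 2^{3n}/7$.
Thus Section~\ref{sec:single} applies.

Suppose first that the width is at least $D/(3r) - 3$.
Then $m = \Omega(2^{3n})$, and the theorem follows from $\size(\theta) = O(n2^n)$.
We may therefore assume that the second case of Lemma~\ref{lem:sweep} does not occur.

\medskip\noindent\emph{Formulas in $Q_0$.}
The value in $Q_0$ of each formula of $\ecl$ either depends on the register $x$ alone or equals the value of a literal.
This is clear for $X$, for literals and for members of $\cl(\theta)$, and it is preserved by negation.
A formula $[\rho_1]\cdots[\rho_k]X$ is true in $Q_0$ exactly when its remainder cannot be executed.
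For a remainder of $M_x;\theta?$, this depends on $x$ alone.
A union of two or more of the five alternatives of $\pi_\theta$ includes a copy, so it can always be executed.
A remainder of a copy can always be executed, unless a branch for the current bit has been chosen and its test is still to come.
In that case it can be executed exactly when the literal of that test is true.

\medskip
Let $G \subseteq \set{0,1}^n$ be the set of models of $\theta$, and put $\delta = 1/(36(r+1))$.

\medskip\noindent\emph{Claim.}
For every non-empty $A \subseteq G$ there is a set $B \subseteq G$ with $|B \cap A| \geq \delta|A|$ and $\size(B) = O(nm)$.

\smallskip
Take as hubs the positions $\pos{(e,b,c),\lnot X}$ with $b,c \in A$.
The lap from $(e,b,c)$ to $(e,b',c')$ consists of five iterations:
\[
(e,b,c) \to (b',b,c) \to (b',b',c) \to (c',b',c) \to (c',b',c') \to (e,b',c').
\]
The first, third and fifth use $M_x;\theta?$.
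The second uses $y := x$, and the fourth uses $z := x$.
The number of moves in each of them does not depend on $b,c,b',c'$.
The same five iterations lead to $(e,b',c')$ from any valuation at all.
By Lemma~\ref{lem:follow}, every hub is therefore covered with budget at least $D-2r$.

Lemma~\ref{lem:sweep} gives a moment at which more than $1/36$ of the laps are touched.
Let $K'$ be the set of nodes of $K$ that are alive at this moment and have budget greater than $r$.
A lap has at most $r+1$ positions.
So there is an index $i$ such that, for at least a fraction $\delta$ of the tuples $(b,c,b',c') \in A^4$, the $i$-th position of the lap is covered by a node of $K'$.

Suppose that this position belongs to the first three iterations.
There the register $z$ holds $c$, while the formula and the registers $x$ and $y$ do not depend on $c$.
By averaging, fix $b,b',c'$ so that the position is covered by a node of $K'$ for at least $\delta|A|$ values $c \in A$.
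It has the form $\pos{(u,v,c),\eta}$, with $u$, $v$ and $\eta$ fixed.
Define
\[
B = \set{c \in \set{0,1}^n : \pos{(u,v,c),\eta} \text{ is covered by a node of } K'}.
\]
Then $|B \cap A| \geq \delta|A|$.

To see that $B \subseteq G$, suppose that $c \in B \setminus G$.
The chosen iteration neither reads nor writes $z$, so it can be completed from $\pos{(u,v,c),\eta}$ just as on the lap.
Follow it by an iteration that uses $x := z$, and then by the move from $\lnot X$ to $\lnot\theta$.
After at most $24n+1 \leq r$ moves, this reaches a final position, which is true because $x$ holds $c$.
The covering node has budget greater than $r$.
By Lemma~\ref{lem:follow}(1), this final position is covered with budget at least $1$, which the same lemma forbids.

To bound the size of $B$, write it as a union over the nodes of $K'$ with focus $\eta$.
A node with label $S$ and formulas $\Gamma$ contributes those $c$ for which $(u,v,c) \in S$ and all formulas of $\Gamma \cup \set{\eta}$ are true at $(u,v,c)$ in $Q_0$.
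The first condition is obtained from $S$ by fixing variables.
By the analysis of $Q_0$ above, the second is either unsatisfiable or a conjunction of literals over $z$.
So the contribution has size $O(n \cdot \size(S))$.
Summing over the nodes and renaming $z$ to $x$ gives $\size(B) = O(nm)$.

Suppose instead that the $i$-th position belongs to the last two iterations.
There the register $y$ holds $b'$ and is neither read nor written, while the formula and the registers $x$ and $z$ do not depend on $b'$.
The same argument applies with $y$, $b'$ and $x := y$ in place of $z$, $c$ and $x := z$.
This proves the claim.

\medskip
Start with $A = G$, and repeatedly replace $A$ by $A \setminus B$, with $B$ given by the claim.
Since $(1-\delta)^{n/\delta}\, 2^n < 1$, the set $A$ is empty after at most $n/\delta = O(n^2)$ rounds.
So $G$ is the union of $O(n^2)$ sets of size $O(nm)$, and $\size(\theta) = O(n^3 m)$.
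\qed
\end{proof}

\proofof{Corollary~\ref{cor:dnnf} (Exponential Memory)}
\begin{proof}
Let $\theta$ range over the formulas of Proposition~\ref{pro:dnnf}, which are satisfiable.
Then $\ell = \Theta(n)$, and Theorem~\ref{theo:symbolic} gives $m \geq 2^{\Omega(n)}/O(n^3) = 2^{\Omega(\ell)}$.
The other representations convert into DNNF with linear growth.
The upper bound is Theorem~\ref{theo:completeness} with $s = O(\ell 2^\ell)$.
\qed
\end{proof}

\proofof{Corollary~\ref{cor:iff} (Characterisation)}
\begin{proof}
Statement~1 implies statement~2 by Theorem~\ref{theo:symbolic}, since unsatisfiable formulas have constant size.
Statement~2 implies statement~1 by Theorem~\ref{theo:completeness}, since the members of $\ecl$ have length $O(\ell^2)$.

Now let $\Rep$ be circuits or propositional formulas.
If every language in PSPACE has polynomial-size representations in $\Rep$, then so does model checking, by Proposition~\ref{pro:pspace}.
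Fixing the input bits that encode $\theta$ gives statement~2.

Conversely, let $L \in \mathrm{PSPACE}$.
For each $k$, the set $L \cap \set{0,1}^k$ is defined by a quantified Boolean formula with $k$ free variables and length polynomial in $k$ \cite{SM73}.
Writing $\forall p$ as $[{+}p \cup {-}p]$, and $\exists p$ as its dual, turns it into a $\dlpa$ formula of polynomial length.
By statement~2, it has a polynomial-size representation in $\Rep$.
\qed
\end{proof}

\end{document}
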